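# Sharp exactness thresholds for capped $\ell_p$ approximations of $\ell_0$ denoising with one-dimensional finite differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Zhang proved that the composite $\ell_0$ regularization problem with an $\ell_0$ data fitting term has the same optimal solutions as its capped $\ell_p$ approximation once the approximation parameter exceeds a threshold $\gamma^*$. We determine the size of this threshold for denoising $n$ samples with one-dimensional differences of order $k\ge2$, for every $p>0$. It has a phase transition at the value $\lambda=1$ of the regularization parameter. Suppose the data are a bounded signal plus white Gaussian noise of fixed variance. Then, in probability, $\gamma^*$ has order $n^{p/\lfloor1/\lambda\rfloor}$ for $1/(k+1)<\lambda<1$, equals $(2\cos\frac{\pi}{k+2})^{2pn+o(n)}$ for $\lambda=1$, and has order $n^{2p(\lceil1/(\lambda-1)\rceil+k-1)+(p-1)_+}$ for $\lambda>1$. The transition also occurs in the worst case over all integer data, where the threshold is bounded in $n$ for fixed $\lambda<1$, exponential for $\lambda=1$, and polynomial for fixed $\lambda>1$.

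## 1. Introduction

Impulse noise destroys some samples of a signal and leaves the others intact, so the misfit is often measured by counting [17, 18]. If the signal is expected to be sparse under a linear transform $B$, one arrives at the problem
$$\min\{\|Ax-b\|_0+\lambda\|Bx\|_0:x\in\mathbb R^n\},\tag{1.1}$$
where $\lambda>0$. A standard way to handle the regularizer is to replace $\|\cdot\|_0$ by the capped $\ell_p$ function
$$\psi_\gamma(v):=\sum_i\min(\gamma|v_i|^p,1),\qquad p>0,\ \gamma>0.$$
Li and Zhang [11, Theorem 6.7] proved that this replacement does not change the optimal solution set when $\gamma$ is large enough. Their threshold depends on the minimum of an auxiliary function, which they show to be positive but do not estimate. Since $\gamma$ acts as a penalty parameter, its required size determines how useful the equivalence is.

We study this size for the denoising of piecewise polynomial signals. Fix $k\ge2$, let $n>k$ and $m:=n-k$, and let $D\in\mathbb Z^{m\times n}$ be the difference matrix used in trend filtering [16],
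$$(Dx)_i:=\sum_{j=0}^k(-1)^j\binom kjx_{i+j}.$$
With $A$ the identity and $B=D$, the two problems are
$$\min\{\Phi(x):=\|x-b\|_0+\lambda\|Dx\|_0:x\in\mathbb R^n\},\tag{1.2}$$
$$\min\{\Psi_\gamma(x):=\|x-b\|_0+\lambda\psi_\gamma(Dx):x\in\mathbb R^n\}.\tag{1.3}$$
Both have optimal solutions [11, Proposition 2.3 and Theorem 3.2]. The *exactness threshold* is
$$\gamma^*=\gamma^*(b,\lambda):=\sup\{\gamma>0:\arg\min\Psi_\gamma\ne\arg\min\Phi\},\qquad\sup\emptyset:=0.$$

Exact continuous surrogates for the $\ell_0$ norm have been constructed in many settings [1, 5, 10, 12, 13, 15]. The explicit parameters in [1, 5, 10, 15] come from Lipschitz or curvature bounds on the data fitting term, and the first term of (1.2) has no such bounds. For integer data, Cramer's rule gives an upper bound on $\gamma^*$ that is exponential in $n$. Estimates of this kind are familiar from the theory of circuit imbalances [4]. We know of no earlier subexponential upper bound, and no earlier lower bound, for the threshold of problem (1.2).

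The contributions of this paper are the following.

- Let $b$ be a uniformly bounded signal plus white Gaussian noise of fixed variance. For fixed $k,p,\lambda$, we prove that the threshold is, in probability,
$$\begin{cases}0,&\lambda\le1/(k+1),\\ \text{of order } n^{p/\lfloor1/\lambda\rfloor},&1/(k+1)<\lambda<1,\\ \left(2\cos\frac{\pi}{k+2}\right)^{2pn+o(n)},&\lambda=1,\\ \text{of order } n^{2p(\lceil1/(\lambda-1)\rceil+k-1)+(p-1)_+},&\lambda>1.\end{cases}$$
For example, with $k=2$ and $p=1$, the values $\lambda=0.9,\ 1,\ 1.1,\ 2$ give $n,\ 2^{n+o(n)},\ n^{22},\ n^4$.
- We prove matching bounds, up to constants in the logarithm, on the largest threshold over all $b\in\mathbb Z^n$. For fixed $\lambda<1$ it is bounded in $n$. For $\lambda=1$ it is exponential in $n$. For fixed $\lambda>1$ it is polynomial in $n$, with degree of order $\lambda/(\lambda-1)$.

Thus [11, Theorem 6.7] cannot hold with a subexponential threshold, even for second differences and typical data. For problem (1.2) with either kind of data, however, $\lambda=1$ is the only fixed parameter at which a polynomial threshold fails.

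Section 2 describes the minimal linear dependencies among the rows of submatrices of $D$. Section 3 relates them to exactness. Noisy data are treated in Section 4 and integer data in Section 5. Section 6 contains conclusions and an extension to other penalties, and the Appendix proves a lemma on random sums.

## 2. Chains of the difference matrix

In this section we describe and count the dependencies that can obstruct exactness.

We write $[i,j]$ for an interval of integers and $\mathbb N_j:=[1,j]$. For $I=[i,j]$, put $I^+:=[i,j+k]$. The *span* of a nonzero vector is the smallest interval containing its support. For $E\subseteq\mathbb N_m$ and $U\subseteq\mathbb N_n$, the matrix $D_E$ consists of the rows of $D$ in $E$, and $D_{E,U}$ of the columns of $D_E$ in $U$.

The matrix $D$ has full row rank, and its kernel consists of the polynomials of degree less than $k$. Put $\beta(s):=\binom{s+k-1}{k-1}$, so that $s+1\le\beta(s)\le(s+1)^{k-1}$ for integers $s\ge0$. Since $(1-z)^{-k}=\sum_s\beta(s)z^s$,
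$$w=D^\top y\quad\Longrightarrow\quad y_i=\sum_{t\le i}\beta(i-t)w_t.\tag{2.1}$$
Define
$$Y(E,U):=\{y\in\mathbb R^m:\operatorname{supp}y\subseteq E,\ (D^\top y)_U=0\}.$$
As a subspace of $\mathbb R^E$, this is the orthogonal complement of the range of $D_{E,U}$. Its dimension is therefore at least $|E|-|U|$. If $x$ agrees with $b$ outside $U$, then
$$y^\top Dx=y^\top Db\qquad\text{for all }y\in Y(E,U).\tag{2.2}$$

The first lemma is a classical fact of total positivity [6, 8], a discrete form of the Schoenberg–Whitney condition [14]. We include the proof because we need the bounds that it gives.

**Lemma 2.1.** *Let $E=\{e_1<\dots<e_s\}$ and $U=\{u_1<\dots<u_s\}$. Then $\det D_{E,U}\ne0$ if and only if $e_j\le u_j\le e_j+k$ for all $j$. If $E$ lies in an interval of $\ell$ integers, then*
$$|\det D_{E,U}|\le\min\Big\{2^{ks},\ \prod_{l=1}^{k-1}\binom{\ell+l}{s}\Big\}.\tag{2.3}$$

*Proof.* Up to the signs of rows and columns, $D$ is a product of $k$ bidiagonal matrices with ones on both diagonals. A minor of such a factor is $1$ if its $j$-th column index exceeds its $j$-th row index by $0$ or $1$ for every $j$, and is $0$ otherwise. By the Cauchy–Binet formula, $|\det D_{E,U}|$ counts the sequences $E=F_0,F_1,\dots,F_k=U$ of $s$-element sets in which each element increases by $0$ or $1$ at each step.

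The stated condition is necessary for such a sequence to exist. It is sufficient because one can take $F_l=\{\min(e_j+l,u_j):j\in\mathbb N_s\}$. Each element has at most $2^k$ trajectories, and $F_l$ lies in a fixed interval of $\ell+l$ integers. This proves (2.3). ∎

**Definition 2.2.** A *chain* is a pair $E=\{e_0<\dots<e_s\}\subseteq\mathbb N_m$, $U=\{u_1<\dots<u_s\}$, with $s\ge0$, such that
$$e_j\le u_j\le e_{j-1}+k\qquad(j\in\mathbb N_s).$$
Its *span* is $[e_0,e_s]$. Its *vector* $y\in\mathbb Z^m$ vanishes outside $E$ and has entries $y_{e_i}:=(-1)^i\det D_{E\setminus\{e_i\},U}$.

**Proposition 2.3.** *The following statements hold.*

(i) *A pair with $|E|=|U|+1$ is a chain if and only if all maximal minors of $D_{E,U}$ are nonzero.*

(ii) *If $(E,U)$ is a chain with span $I$ and vector $y$, then $Y(E,U)=\mathbb Ry$, $\operatorname{supp}y=E$ and $\operatorname{supp}D^\top y=I^+\setminus U$. In particular, distinct chains have nonproportional vectors.*

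*Proof.* Item (i) follows from Lemma 2.1. For the "if" part it is enough to delete the first row and then the last row. The first two claims of Item (ii) follow from Item (i) and cofactor expansion.

Let $t\in I^+\setminus U$, and let $i$ be the number of elements of $U$ below $t$. The chain inequalities give $e_i\le t\le e_i+k$. Hence $(D^\top y)_t=\pm\det D_{E,U\cup\{t\}}\ne0$ by Lemma 2.1. ∎

The exponential rate in our results is
$$\mu:=4\cos^2\frac{\pi}{k+2}\ge2.$$
It is the classical growth rate of Dyck paths of height at most $k$ [3].

**Proposition 2.4.** *The number of chains with span $[1,\ell]$ lies between $c\mu^\ell$ and $C\mu^\ell$, where $c,C>0$ depend only on $k$.*

*Proof.* We may assume $\ell\ge2$. The numbers
$$0,\quad u_1-e_0,\quad u_1-e_1,\quad u_2-e_1,\quad\dots,\quad u_s-e_s$$
lie in $[0,k]$ and alternately increase and decrease. Join them by unit steps. This gives a bijection from the chains to the walks on $[0,k]$ that start at $0$, have $\ell-1$ down-steps, and end with a down-step.

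These walks have length between $2\ell-2$ and $2\ell-2+k$, and they include all closed walks from $0$ of length $2\ell-2$. The path graph on $[0,k]$ has spectral radius $\sqrt\mu$, with a positive eigenvector. Both bounds follow from the spectral decomposition of its adjacency matrix. ∎

## 3. Criteria for exact approximation to problem (1.2)

This section gives a necessary condition for the failure of exactness and a way to make it fail. From now on $\tau:=\gamma^{-1/p}$. For $x\in\mathbb R^n$, put
$$U(x):=\{t:x_t\ne b_t\},\qquad E(x):=\{i:|(Dx)_i|<\tau\}.$$
With $U=U(x)$ and $E=E(x)$,
$$\Psi_\gamma(x)=|U|+\lambda(m-|E|)+\lambda\gamma\|D_Ex\|_p^p.\tag{3.1}$$

**Proposition 3.1.** *Suppose problems (1.2) and (1.3) have different optimal solution sets. Then $\Psi_\gamma$ has a minimizer $x$ for which, with $E=E(x)$ and $U=U(x)$, the following statements hold.*

(i) *$D_Ex\ne0$.*

(ii) *For some interval $I$, the pair $(E\cap I,U\cap I^+)$ is a chain with span $I$, and its vector satisfies $0<|y^\top Db|\le\tau\|y\|_1$.*

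*Proof.* If Item (i) failed for every minimizer, then $\Phi=\Psi_\gamma$ on $\arg\min\Psi_\gamma$. Since $\Psi_\gamma\le\Phi$, the solution sets would coincide. So we can fix a minimizer $x$ satisfying Item (i).

By (3.1) and optimality, no $x'$ agrees with $b$ outside $U$ and satisfies $D_Ex'=0$. Hence some $y\in Y(E,U)$ has $y^\top Db\ne0$. Choose such a $y$ with a shortest span $I$ and, subject to this, with a smallest support $E'$.

We claim that $Y(E',U)=\mathbb Ry$. Otherwise this space contains a nonzero $y'$ with smaller support. Then $y'^\top Db=0$, and subtracting a multiple of $y'$ from $y$ contradicts the choice of $y$.

Therefore $D_{E',U}$ has rank $s:=|E'|-1$. Let $U'$ index $s$ independent columns. The signed maximal minors of $D_{E',U'}$ form a nonzero multiple of $y$, so $(E',U')$ is a chain. We rescale $y$ to be its vector. Proposition 2.3(ii) gives $U\cap I^+=U'$.

It remains to prove $E\cap I=E'$. Write $E'=\{e_0<\dots<e_s\}$, and suppose that $e\in E$ satisfies $e_{i-1}<e<e_i$. Let $F:=\{e_1,\dots,e_{s-1}\}\cup\{e\}$. In increasing order, $u_j$ is paired with $e_j$ for $j<i$, with $e$ for $j=i$, and with $e_{j-1}$ for $j>i$. By Lemma 2.1, $D_{F,U'}$ is nonsingular.

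Thus there is $y'\in Y(F\cup\{e_0\},U')$ with $y'_{e_0}=y_{e_0}$. Both $y'$ and $y-y'$ belong to $Y(E,U)$ and are supported in proper subintervals of $I$. One of them is not orthogonal to $Db$, which contradicts the choice of $I$. Finally, the upper bound in Item (ii) follows from (2.2). ∎

We call $b$ *generic* if $Db$ is not orthogonal to any nonzero space $Y(E,U)$. The nongeneric vectors form a finite union of proper linear subspaces.

**Lemma 3.2.** *Let $b$ be generic.*

(i) *If $\lambda<1$, then $b$ is the only minimizer of $\Phi$, and $\Phi(b)=\lambda m$.*

(ii) *If $\lambda\ge1$ and $\min\Psi_\gamma<m$, then the two optimal solution sets differ. For $\lambda>1$ they are disjoint.*

*Proof.* Let $E$ be the zero set of $Dx$. By (2.2) and genericity, $Y(E,U(x))=\{0\}$. Hence $|E|\le|U(x)|$, that is,
$$\|x-b\|_0+\|Dx\|_0\ge m\qquad\text{for all }x.$$
This proves Item (i). For $\lambda\ge1$, a polynomial of degree less than $k$ interpolating $k$ entries of $b$ minimizes $\Phi$, and $\Psi_\gamma=\Phi=m$ there. For $\lambda>1$, every minimizer of $\Phi$ satisfies $Dx=0$ and hence $\Psi_\gamma(x)=m$. Item (ii) follows. ∎

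Let $\|\cdot\|_*$ denote the $\ell_\infty$ norm if $p\le1$ and the $\ell_{p/(p-1)}$ norm if $p>1$.

**Lemma 3.3.** *If $|E|=|U|+1$ and $Y(E,U)=\mathbb Ry$, then*
$$\min\Psi_\gamma\le m-1+(\lambda-1)(m-|E|)+\lambda\gamma\left(\frac{|y^\top Db|}{\|y\|_*}\right)^p.\tag{3.2}$$

*Proof.* Choose $r\in\mathbb R^E$ with $y_E^\top r=y^\top Db$ and $\|r\|_p=|y^\top Db|/\|y\|_*$. Then $D_Eb-r$ lies in the range of $D_{E,U}$. Hence some $x$ agrees with $b$ outside $U$ and has $D_Ex=r$. This point satisfies $\Psi_\gamma(x)\le|U|+\lambda(m-|E|)+\lambda\gamma\|r\|_p^p$, which is (3.2). ∎

## 4. The threshold for noisy data

In this section we determine the threshold under the following hypothesis.

**H1.** *The data are $b=\bar b+\sigma g$, where $g$ is a standard Gaussian vector in $\mathbb R^n$ and $\bar b$ is deterministic with $\|\bar b\|_\infty\le S$. The numbers $\sigma>0$ and $S$ do not depend on $n$.*

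Such data are almost surely generic. Constants $c,C>0$ may depend on $k,p,\lambda,\sigma,S$ and may change from line to line. We write $X_n\asymp_{\mathbb P}a_n$ if for each $\varepsilon>0$ there is $T$ such that $\mathbb P(a_n/T\le X_n\le Ta_n)\ge1-\varepsilon$ for all large $n$.

Each upper bound shows that failure of exactness at $\gamma$ implies an event that shrinks as $\gamma$ increases. The probability of that event then bounds $\mathbb P(\gamma^*>\gamma)$. We also use the fact that a ball of radius $\delta\sqrt j$ in $\mathbb R^j$ has volume at most $(C\delta)^j$.

### 4.1. When $\lambda<1$

In this range, the order of the threshold is decided by changes to a single sample.

**Theorem 4.1.** *Suppose H1 holds. If $\lambda\le1/(k+1)$, then $\gamma^*=0$ almost surely. If $1/(k+1)<\lambda<1$, then*
$$\gamma^*\asymp_{\mathbb P}n^{p/\nu},\qquad\nu:=\lfloor1/\lambda\rfloor.$$

*Proof.* Suppose exactness fails at $\gamma$. By Lemma 3.2(i), some $x\ne b$ has $\Psi_\gamma(x)\le\Psi_\gamma(b)$. Split $U(x)$ at every gap larger than $k$. No row of $D$ meets two of the resulting clusters, so $\Psi_\gamma(x)-\Psi_\gamma(b)$ is additive over them. We may therefore assume that $U=U(x)$ is a single cluster.

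Let $F$ be the set of rows in $E(x)$ that meet $U$. Then
$$0\ge\Psi_\gamma(x)-\Psi_\gamma(b)\ge|U|-\lambda|F|+\lambda\gamma\|D_Fx\|_p^p.$$
In particular $|F|>|U|$, and genericity gives $D_Fx\ne0$. Thus $|U|<\lambda|F|$. Since $|F|\le(k+1)|U|$, this is impossible for $\lambda\le1/(k+1)$.

For larger $\lambda$, put $j:=|F|-|U|$. Then $j>(1/\lambda-1)|U|$, so $j\ge\nu$ and $|F|\le Cj$. There are at most $nC^j$ possible pairs $(F,U)$ for a given $j$. For each pair, fix a $j$-dimensional subspace of $Y(F,U)$. By (2.2), the projection of $D_Fb$ onto it has norm at most $C\tau\sqrt j$.

The positive definite integer matrix $D_FD_F^\top$ has determinant at least $1$ and eigenvalues at most $4^k$. By eigenvalue interlacing, its compression to the chosen subspace has determinant at least $4^{-k|U|}$. The projection of $D_Fb$ therefore has density at most $C^j$. We obtain
$$\mathbb P(\gamma^*>\gamma)\le n\sum_{j\ge\nu}(C\tau)^j,$$
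which proves the upper bound.

We next prove the lower bound. Let $\tau\le1$, and fix $\eta\in(0,1)$ with $\lambda(\nu+1)(1-\eta^p)>1$. For $k<t\le m$, let $z$ be the restriction of $Db$ to $[t-k,t]$, and let $d$ be the same restriction of column $t$ of $D$. Note that $\nu+1\le k+1$. Consider the event that, for some $2\le\alpha\le3$, the first $\nu+1$ entries of $z-\alpha d$ are at most $\eta\tau$ in absolute value, while the remaining entries of $z$ lie between $1$ and $2$.

The density of $z$ is bounded below on bounded sets, so this event has probability at least $c\tau^\nu$. When it occurs, all entries of $z$ are at least $1$ in absolute value. Subtracting $\alpha$ from the $t$-th entry of $x=b$ then changes $\Psi_\gamma$ by at most $1-\lambda(\nu+1)(1-\eta^p)<0$, so exactness fails.

There are at least $cn$ such events that depend on disjoint sets of samples. Hence $\mathbb P(\gamma^*<\gamma)\le e^{-cn\tau^\nu}$, which completes the proof. ∎

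### 4.2. When $\lambda>1$

Here the obstruction is a spline with few knots that almost interpolates one more sample than its dimension allows. Put
$$J:=\left\lceil\frac1{\lambda-1}\right\rceil,\qquad\theta:=(1-1/p)_+.$$
We first construct many candidates for such an obstruction.

**Lemma 4.2.** *For large $n$ there is a family of $N\ge cn^{2J+k-1}$ pairs $(E,U)$ with $|E|=|U|+1=m-J+1$ and $Y(E,U)=\mathbb Ry$, whose vectors $w=D^\top y$ have the following properties.*

(i) *Each $w$ has $J+k$ nonzero entries, all between $c$ and $C$ in absolute value, and $\|y\|_*\ge cn^{k-1+\theta}$.*

(ii) *For each member $w$, the sum of $1/\sin\angle(w,w')$ over the other members $w'$ whose supports meet that of $w$ is at most $CN/n$.*

*Proof.* Choose samples $t_1<\dots<t_{J+k}$ and rows $i_2,\dots,i_J$ with $t_j<i_j<t_{j+1}$. Let $U$ and $E$ be the complements of these two sets.

By (2.1), membership in $Y(E,U)$ means that $w$ is supported on the $t_j$, is orthogonal to the polynomials of degree less than $k$, and satisfies $\sum_{l\le j}\beta(i_j-t_l)w_{t_l}=0$ for $2\le j\le J$. Put $h=1/n$, $\xi_j=t_j/n$, $\zeta_j=i_j/n$, $W_j=w_{t_j}$ and $\beta_h(u)=\prod_{a=1}^{k-1}(u+ah)$. The conditions become
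$$W_j=-\sum_{l<j}\frac{\beta_h(\zeta_j-\xi_l)}{\beta_h(\zeta_j-\xi_j)}W_l\quad(2\le j\le J),\qquad W_{J+a}=-\sum_{l\le J}L_a(\xi_l)W_l\quad(a\in\mathbb N_k),\tag{4.1}$$
where $L_1,\dots,L_k$ are the Lagrange polynomials for the nodes $\xi_{J+1},\dots,\xi_{J+k}$. Thus $Y(E,U)$ is a line. We normalize $W_1=1$.

Regard the $W_j$ as rational functions of $(h,\xi,\zeta)$. Take $h=0$, $\xi_j=j/(J+k+1)$ and $\zeta_j=\xi_j+\eta$, and let $\eta\downarrow0$. By induction, $|W_j|$ has order $\eta^{-(k-1)(j-1)}$ for $j\le J$, and the last term dominates in each sum in (4.1). It also dominates in
$$\frac{\partial W_j}{\partial\zeta_j}=(k-1)\sum_{l<j}\Big(1+\frac{\xi_j-\xi_l}{\eta}\Big)^{k-2}\frac{\xi_j-\xi_l}{\eta^2}W_l\qquad(2\le j\le J).$$
So for a small fixed $\eta$, all the $W_j$ and all these derivatives are nonzero. By continuity, their absolute values lie between $c$ and $C$ for all small $h$ and all $(\xi,\zeta)$ in a fixed small box, on which the ordering of the points is preserved.

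Our family consists of all integer choices that scale into this box. The box has dimension $2J+k-1$, which gives the bound on $N$. For $t_1\le i<t_2$ we have $y_i=\beta(i-t_1)$, and $t_2-t_1\ge cn$. This proves Item (i).

At most $CN/n$ members have a support meeting that of a given $w$. If the two supports differ, Item (i) gives $\sin\angle(w,w')\ge c$. At most $n^{J-1}$ members have the same support as $w$. For such a member, let $j$ be the first index with $i_j\ne i_j'$. The derivative bound gives $|W_j-W_j'|\ge c/n$. Since $W_1=W_1'=1$, we get $\sin\angle(w,w')\ge c/n$. The sum in Item (ii) is therefore at most $CN/n+Cn^J\le CN/n$. ∎

**Theorem 4.3.** *Suppose H1 holds and $\lambda>1$. Then*
$$\gamma^*\asymp_{\mathbb P}n^{2p(J+k-1)+(p-1)_+}.$$

*Proof.* We first prove the lower bound. Let $0<\delta\le1$, and let $X$ count the members of the family in Lemma 4.2 with $|w^\top b|\le\delta\|w\|_2$. The variable $w^\top b/\|w\|_2$ has bounded mean and variance $\sigma^2$, so $\mathbb EX\ge cN\delta$.

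Members with disjoint supports give independent events. For any two distinct members, the joint probability is at most $C\delta^2/\sin\angle(w,w')$. By Lemma 4.2(ii) and Chebyshev's inequality,
$$\operatorname{Var}X\le\mathbb EX+\frac{CN^2\delta^2}{n},\qquad\mathbb P(X=0)\le\frac C{N\delta}+\frac Cn.$$
Take $\delta=T/N$ with $T$ a large constant. If $X>0$, then (3.2) gives
$$\min\Psi_\gamma\le m-1+(\lambda-1)(J-1)+C\gamma\left(Tn^{-(2J+2k-2+\theta)}\right)^p.$$
Since $(\lambda-1)(J-1)<1$, Lemma 3.2(ii) yields the lower bound.

For the upper bound, suppose exactness fails at $\gamma$, and take $x,E,U$ from Proposition 3.1. Put
$$K:=\mathbb N_m\setminus E,\qquad M:=\mathbb N_n\setminus U,\qquad r:=D_Ex\ne0,\qquad j:=|M|-|K|-k.$$
Comparison with an interpolating polynomial gives $\Psi_\gamma(x)\le m$. By (3.1), this reads
$$(\lambda-1)|K|+\lambda\gamma\|r\|_p^p\le j.$$
Hence $j\ge1$, $|K|\le jJ-1$ and $|M|\le Cj$. Moreover $\|r\|_1\le jn^\theta\tau$. This follows from $|r_i|<\tau$ when $p\le1$ and from Hölder's inequality when $p>1$.

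Extend $r$ by zero and set $z_t:=\sum_{i\ge t}\beta(i-t)r_i$. Then $Dz=r$ and $\|z\|_\infty\le jn^{k-1+\theta}\tau$. The vector $x-z$ lies in $\ker D_E$, which has dimension $k+|K|$. So $b_M$ is within distance $C\sqrt j\,\|z\|_\infty$ of a subspace of $\mathbb R^M$ of codimension at least $j$, and this subspace depends only on $(M,K)$. For a fixed pair $(M,K)$, this has probability at most $(Cjn^{k-1+\theta}\tau)^j$.

For a given $j$, the number of pairs is at most
$$\sum_{\kappa\le jJ-1}\binom m\kappa\binom n{\kappa+k+j}\le\frac{2n^{2jJ+j+k-2}}{j!}.$$
Using $j^j\le e^jj!$, we obtain
$$\mathbb P(\gamma^*>\gamma)\le2n^{k-2}\sum_{j\ge1}\left(Cn^{2J+k+\theta}\tau\right)^j.$$
Since $k\ge2$, the right side is $O(\varepsilon)$ for $\tau=\varepsilon n^{-(2J+2k-2+\theta)}$ and small $\varepsilon$. ∎

For $k=2$ and $\lambda\ge2$, the lower bound comes from three almost collinear data points. That special case is close to the problem of the smallest random triangle [7].

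### 4.3. When $\lambda=1$

At $\lambda=1$ the term $(\lambda-1)(m-|E|)$ in (3.2) vanishes, so every chain is a candidate. We glue chains together so that the search for a small value of $y^\top Db$ becomes a random subset sum problem.

A *block of period $P$* is a chain with span $[1,P-k+1]$. By Proposition 2.3, the vector $D^\top y$ of a block can be scaled to have the form $(1,v,-\rho)$ on $[1,P+1]$, with $v\in\mathbb R^{P-1}$ and $\rho\ne0$. We call $\rho$ the *multiplier* of the block.

To *glue* a block of period $P$ to one of period $P'$, shift the second by $P$, take the unions of the index sets, and add $P+1$ to $U$. By Definition 2.2, the result is a block of period $P+P'$. Its scaled vector is
$$(1,\ v,\ 0,\ \rho v',\ -\rho\rho').\tag{4.2}$$

**Lemma 4.4.** *For every $\varepsilon\in(0,1)$ there is a period $P$ for which at least $(\mu-\varepsilon)^P$ blocks have multiplier $1$ and at least one block has a negative multiplier.*

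*Proof.* Let $a_0$ be the number of blocks of period $P_0$. Reflection permutes these blocks and inverts their multipliers, so the product of all their multipliers is $\pm1$. Glue them in any order, using each exactly $2h$ times. This produces $(2ha_0)!/((2h)!)^{a_0}$ distinct blocks of period $P=2ha_0P_0$, all with multiplier $1$.

As $h\to\infty$, the $P$-th root of this number tends to $a_0^{1/P_0}$. By Proposition 2.4, the latter exceeds $\mu-\varepsilon$ when $P_0$ is large. This proves the first claim.

We may assume $\ell:=P-k+1\ge3$. Consider the two blocks with $E=\mathbb N_\ell$ or $E=\mathbb N_\ell\setminus\{\ell-1\}$, and with $U=E\setminus\{1\}$. Normalize $y_1=1$. By (2.1), the entry $y_\ell$ equals $\beta(\ell-1)>0$ for the first block and $\beta(\ell-1)-k\beta(\ell-2)<0$ for the second. Their multipliers $(-1)^{k+1}y_\ell$ therefore have opposite signs. ∎

**Theorem 4.5.** *Suppose H1 holds and $\lambda=1$. Then*
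$$\frac1n\log\gamma^*\longrightarrow2p\log\Big(2\cos\frac\pi{k+2}\Big)\quad\text{in probability}.$$

*Proof.* If exactness fails at $\gamma$, then Proposition 3.1 and (2.1) give a chain whose vector $w=D^\top y$ satisfies
$$|w^\top b|\le\tau\|y\|_1\le\tau n^{k+1}\|w\|_2.$$
By Proposition 2.4 there are at most $Cn\mu^n$ chains. Hence $\mathbb P(\gamma^*>\gamma)\le Cn^{k+2}\mu^n\tau$, which proves the upper bound.

For the lower bound, fix $\varepsilon$ and $P$ as in Lemma 4.4. Constants may now depend on $\varepsilon$. Let $V\subset\mathbb R^{P-1}$ be the set of middle parts $v$ of the blocks of period $P$ with multiplier $1$. These parts are distinct by Proposition 2.3, so $a:=|V|\ge(\mu-\varepsilon)^P$. Let $(1,v^\circ,-\rho)$ belong to a block with $\rho<0$.

Put $N:=\lfloor(n-1)/P\rfloor-1$. Glue $N+1$ blocks, using the block with negative multiplier in position $j_0$ and arbitrary blocks $v_j\in V$ in the other positions. Let $b^{(j)}$ be the restriction of $b$ to $[(j-1)P+2,jP]$. By (4.2), the scaled vector of the resulting chain satisfies
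$$w^\top b=Z+\sum_{j\ne j_0}X_j(v_j),$$
where
$$Z:=b_1+\langle v^\circ,b^{(j_0)}\rangle-\rho\,b_{(N+1)P+1},\qquad X_j(v):=\begin{cases}\langle v,b^{(j)}\rangle,&j<j_0,\\ \rho\langle v,b^{(j)}\rangle,&j>j_0.\end{cases}$$

We choose $j_0$ to cancel the contribution of $\bar b$. The numbers $\alpha_j:=\sum_{v\in V}\langle v,\bar b^{(j)}\rangle$ are bounded. Thus
$$\sum_{j\ne j_0}\sum_{v\in V}\mathbb EX_j(v)=\sum_{j<j_0}\alpha_j+\rho\sum_{j>j_0}\alpha_j$$
changes by bounded increments as $j_0$ runs from $1$ to $N+1$. It passes from $\rho\sum_j\alpha_j+O(1)$ to $\sum_j\alpha_j+O(1)$. Since $\rho<0$, it is $O(1)$ for some deterministic $j_0$.

The vectors $X_j$ and the variable $Z$ depend on disjoint sets of samples, and all hypotheses of Lemma 7.1 in the Appendix now hold. With probability tending to $1$, some choice of the $v_j$ gives $|w^\top b|\le N^2a^{-N}$. The corresponding $y$ has $\|y\|_*\ge y_1=1$. Lemmas 3.2(ii) and 3.3 give
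$$\gamma^*\ge(a^N/N^2)^p\ge(\mu-\varepsilon)^{pn-o(n)}.$$
Letting $\varepsilon\downarrow0$ completes the proof. ∎

## 5. The threshold for integer data

In this section we show that the transition at $\lambda=1$ also occurs in the worst case. No genericity is assumed in the upper bound, so it applies to every quantized signal with any pattern of impulses. Constants now depend only on $k$ and $p$. Define
$$\Gamma_n(\lambda):=\max\Big\{1,\ \sup_{b\in\mathbb Z^n}\gamma^*(b,\lambda)\Big\}.$$

We begin with chains whose vectors grow quickly.

**Lemma 5.1.** *There is an integer $L_0\ge4$ with the following property. For integers $L\ge L_0$, $r\ge1$ and $rL<\ell\le m$, there are a chain with span $[1,\ell]$ and a generic $b\in\mathbb Z^n$ such that*
$$|E|=\ell-r+1,\qquad\|y\|_\infty\ge(L/2)^r,\qquad y^\top Db=1.$$

*Proof.* Put $t_j:=1+jL$, $E:=\mathbb N_\ell\setminus\{t_1,\dots,t_{r-1}\}$ and $U:=E\setminus\{1\}$. The gaps in $E$ are at most $2\le k$, so this is a chain. Since $D_{U,U}$ is unit triangular, $y_1=1$.

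On $\mathbb N_\ell$, the vector $w=D^\top y$ is supported on $t_0,\dots,t_{r-1}$. Put $v_j:=w_{t_j}$ for $j<r$, and $v_r:=-y_{t_r}$. By (2.1),
$$v_0=1,\qquad v_j=-\sum_{d=1}^j\beta(dL)v_{j-d}\quad(1\le j\le r).$$
Choose $L_0$ so that $\sum_{d\ge2}d^{k-1}(2/L_0)^{d-1}\le1/2$. Since $\beta(dL)\le d^{k-1}\beta(L)$, induction gives
$$|v_j|\ge\tfrac12\beta(L)|v_{j-1}|\ge(L/2)|v_{j-1}|.$$
This proves the bound on $\|y\|_\infty$.

Since $w_1=1$, any integers $b_2,\dots,b_n$ extend to an integer solution of $w^\top b=1$. No nonzero linear form vanishes identically on this affine hyperplane. Its integer points therefore cannot be covered by finitely many proper linear subspaces, and one of them is generic. ∎

Put $R:=\min\{n,\max(1,\lambda)/|1-\lambda|\}$, with $R:=n$ for $\lambda=1$. Then $1\le R\le n$. Define
$$H:=\begin{cases}R,&\lambda\le1,\\ R\log(en/R),&\lambda\ge1.\end{cases}$$

**Theorem 5.2.** *There are $c,C>0$, depending only on $k\ge2$ and $p>0$, such that for all $n>k$ and $\lambda>0$,*
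$$cH-C-\log(1+\lambda)\le\log\Gamma_n(\lambda)\le CH.$$

*Proof.* We first prove the upper bound. Suppose exactness fails at $\gamma$ for some $b\in\mathbb Z^n$, and take $x,E,U,I,y$ from Proposition 3.1. Since $y^\top Db$ is a nonzero integer, $\gamma\le\|y\|_1^p$.

Put $\ell:=|I|$, $s:=|U\cap I^+|$ and $\kappa:=|I\setminus E|$. Because $(E\cap I,U\cap I^+)$ is a chain, $\kappa=\ell-s-1$, and $x$ agrees with $b$ at exactly $\kappa+k+1$ points of $I^+$. A change of $x$ on $I^+$ affects only the rows in $I$ and at most $2k$ other rows.

Let $\lambda\le1$, and replace $x$ by $b$ on $I^+$. The data fitting term decreases by $s$. The penalty can increase only on $E\cap I$ and on the $2k$ other rows. Optimality gives $s\le\lambda(s+1+2k)$, so $s\le(2k+1)R$. By (2.3),
$$\|y\|_1\le(s+1)2^{ks}\le e^{CR}.$$

Let $\lambda>1$, and replace $x$ by a constant on $I^+$. All rows in $I$ then vanish. Optimality gives
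$$\lambda(\kappa-2k)\le\kappa+k+1,\tag{5.1}$$
so $\kappa\le(3k+1)R$. By (2.3) and the inequality $\binom nt\le(n/R)^te^R$,
$$\|y\|_1\le n\prod_{l=1}^{k-1}\binom n{\kappa+1+l}\le n(en/R)^{CR}.$$
Since $\log n\le H$ in this case, the upper bound follows.

We next prove the lower bound. It is trivial when $H$ is bounded by a constant, so we may assume that $H$, and hence $n$, is large.

Let $\lambda<1$. Apply Lemma 5.1 with $L=L_0$, $r=\lfloor R/(4L_0)\rfloor$ and $\ell=rL_0+1\le R/2$. Then $(1-\lambda)|E|\le1/2$, and (3.2) gives
$$\min\Psi_\gamma\le\lambda m-\tfrac12+\gamma2^{-pr}.$$
The entries of $Db$ are nonzero integers, so $\Psi_\gamma(b)=\lambda m$ for $\gamma\ge1$. By Lemma 3.2(i), $\Gamma_n(\lambda)\ge2^{pr-1}$, as required.

Let $\lambda\ge1$. Take $\ell=m$, $r=\lceil R/(4L_0)\rceil$ and $L=\lfloor(m-1)/r\rfloor$. For large $n$ we have $L\ge\max\{L_0,n/(4R)\}$, so $r\log(L/2)\ge cH$. Also $(\lambda-1)(r-1)\le1/2$, because $(\lambda-1)R\le2$ for $\lambda\le2$ and $r=1$ for $\lambda>2$. Lemma 5.1 and (3.2) give
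$$\min\Psi_\gamma\le m-\tfrac12+\lambda\gamma(L/2)^{-pr}.$$
By Lemma 3.2(ii), $\Gamma_n(\lambda)\ge(L/2)^{pr}/(2\lambda)$. This completes the proof. ∎

**Remark 5.3.** The data in the lower bound take many values, and this is necessary. Suppose $b\in\mathbb Z^n$ takes at most $Q$ values and $\lambda\ge1$. In the replacement leading to (5.1), use the most frequent value of $b$ on $I^+$. This adds $(\ell+k)/Q$ to the left side of (5.1). Hence $s\le\ell\le(3k+1)\lambda Q$, and $\gamma^*\le e^{C\lambda Q}$ for every $n$.

## 6. Conclusions and extensions

We have determined the size of the threshold in [11, Theorem 6.7] for denoising with one-dimensional differences of order at least two. For a bounded signal in Gaussian noise, we found its order for every fixed $\lambda\ne1$ and its exponential rate at $\lambda=1$. For integer data, the worst case is bounded, exponential or polynomial in $n$ according to whether $\lambda$ is below, equal to or above $1$. The failures of exactness that we construct have disjoint solution sets when $\lambda\ne1$. At $\lambda=1$ we prove that the solution sets and the optimal values differ, but not that the sets are disjoint.

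For $\lambda\ge1$, the lower bounds extend to other penalties. Replace $\min(\gamma|t|^p,1)$ by any $\gamma$-Lipschitz function $\varphi$ with $0\le\varphi\le1$ and $\varphi(0)=0$, such as a normalized SCAD or MCP function. The new objective is at most the capped $\ell_1$ objective, and it still agrees with $\Phi$ on $\ker D$. Lemmas 3.2(ii) and 3.3 therefore apply with $p=1$. In particular, under H1 with $\lambda=1$, with probability tending to $1$ every exact penalty of this kind has Lipschitz constant at least $(2\cos\frac\pi{k+2})^{2n-o(n)}$.

We have not determined the best constants in Theorem 5.2 or the true dependence on $Q$ in Remark 5.3. The upper bound in Theorem 5.2 relies on the total positivity of $D$, and we make no claim for two-dimensional transforms.

## 7. Appendix

The following lemma is a variant of the known estimates for random number partitioning [2, 9]. The Fourier method of proof is standard in that subject [2].

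**Lemma 7.1.** *Fix a finite set $V$ with $a:=|V|\ge2$ and a constant $C_0$. For each $N$, let $X_j=(X_j(v))_{v\in V}$, $j\in\mathbb N_N$, be Gaussian vectors and let $Z$ be a Gaussian variable, all mutually independent. Suppose the following conditions hold.*

(i) *The means and variances of $Z$ and of all $X_j(v)$ are at most $C_0$ in absolute value.*

(ii) *The variances of $Z$ and of all $X_j(v)-X_j(v')$ with $v\ne v'$ are at least $1/C_0$.*

(iii) *$|\sum_{j,v}\mathbb EX_j(v)|\le C_0$.*

*Then, with probability tending to $1$ as $N\to\infty$, there are $v_1,\dots,v_N\in V$ with*
$$\Big|Z+\sum_jX_j(v_j)\Big|\le\delta:=N^2a^{-N}.$$

*Proof.* Let $f$ be the average, over all $(v_j)\in V^N$, of the uniform densities on the real intervals with center $\sum_jX_j(v_j)$ and radius $\delta$. We must show that $f(-Z)>0$ with probability tending to $1$. The Fourier transform of $f$ is
$$\hat f(\xi)=\frac{\sin\delta\xi}{\delta\xi}\prod_j\chi_j(\xi),\qquad\chi_j(\xi):=\frac1a\sum_{v\in V}e^{\mathrm i\xi X_j(v)}.$$
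Let $f_0$ be the inverse transform of the restriction of $\hat f$ to $|\xi|\le N^{-2/5}$.

By Item (ii),
$$\mathbb E|\chi_j(\xi)|^2\le\frac1a+\Big(1-\frac1a\Big)e^{-\xi^2/(2C_0)}.$$
For large $N$, the product of these bounds is at most $e^{-cN^{1/5}}$ when $|\xi|\ge N^{-2/5}$, and at most $2a^{-N}$ when $|\xi|\ge N$. Plancherel's theorem gives
$$\mathbb E\|f-f_0\|_{L^2}^2\le C\big(Ne^{-cN^{1/5}}+a^{-N}/\delta\big)\le CN^{-2}.$$

Let $\bar m$ and $\bar s^2$ be the mean and variance of $\sum_jX_j(v_j)$ when the $X_j$ are fixed and the $v_j$ are independent and uniform in $V$. Then $\bar m$ is Gaussian with mean $O(1)$ and variance $O(N)$. The quantity $\bar s^2$ is a sum of $N$ independent terms with means between $c$ and $C$ and bounded variances. Given $\varepsilon>0$, the Markov and Chebyshev inequalities provide $T$ such that, for large $N$ and with probability at least $1-\varepsilon$,
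$$|\bar m|\le T\sqrt N,\qquad\frac NT\le\bar s^2\le TN,\qquad\sum_j\max_v|X_j(v)|^3\le TN,\qquad\|f-f_0\|_{L^2}^2\le\frac T{N^2}.$$

On this event, $|\xi X_j(v)|\le T^{1/3}N^{-1/15}$ whenever $|\xi|\le N^{-2/5}$. Taylor expansion of $\log\chi_j$ gives, uniformly in this range,
$$\hat f(\xi)=\big(1+O(N^{-1/5})\big)e^{\mathrm i\xi\bar m-\xi^2\bar s^2/2}.$$
It follows that, uniformly in $t$,
$$f_0(t)=\frac1{\sqrt{2\pi}\,\bar s}e^{-(t-\bar m)^2/(2\bar s^2)}+o(N^{-1/2}).$$
Hence $f_0(t)\ge c_TN^{-1/2}$ for $|t|\le\sqrt N$, and the zeros of $f$ in this range have measure at most $T/(c_T^2N)$.

The variable $Z$ is independent of $f$, has bounded density, and satisfies $|Z|\le\sqrt N$ with probability tending to $1$. Therefore $\mathbb P(f(-Z)=0)\le\varepsilon+o(1)$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎
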